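\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\hq}{\widehat{q}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\hD}{\widehat{D}}
\newcommand{\hR}{\widehat{R}_2}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Population Size Estimation with Many Lists:\\ A Short Proof of Near-Optimality by Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the main theorem of Dulce Rubio and Kennedy (2024) on population size estimation from many lists. The theorem bounds, at every sample size, the distance between their one-step estimator and a sample average of the efficient influence function, in terms of an explicit second-order remainder. Our proof uses the fact that the odds of escaping capture are a \emph{multiplicative} function of the observed cell probabilities. The target parameter therefore has a closed form under reweighting of the observed distribution. Multiplying finitely many geometric series then gives the influence function as the linear term and the remainder as the quadratic term. This removes the von Mises expansion, the general lemma that turns it into a pathwise derivative, and the multinomial covariance calculation. The hypotheses, constants and remainder are those of the original theorem.
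\end{abstract}

\section{Introduction}

Overlapping incomplete lists are used to count animals \citep{otis}, cases of disease \citep{hook}, and deaths in armed conflicts \citep{dkj}. In each setting the number of units on no list must be inferred from the overlaps, which requires an assumption about how the lists depend on one another \citep{aleshin}. When the chance of capture varies with covariates, the overlap probabilities must also be estimated by regression, and the regression error affects the final count.

Semiparametric theory offers a way to limit this effect. \citet{you} derived efficient influence functions under several identifying assumptions without covariates. \citet{das} obtained finite-sample guarantees for two lists that are independent given covariates. \citet{dk}, henceforth DK, assumed that some of the lists have no highest-order interaction among the units missed by the others, given covariates. Their main result (DK, Theorem 2) shows that a one-step estimator is nearly optimal in this model.

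The proof in DK runs through a general theory of smooth functionals. Their particular functional, however, is the integral of a product of powers, and products behave very simply when their factors are rescaled. Our aim is to derive the theorem from this observation.

\subsection{Contributions}

We prove the main theorem together with the identification formula, influence function and efficiency bound that give it its meaning (DK, Proposition 1, Lemma 1 and Theorem 1). The argument is simpler in three ways:

\begin{itemize}
\item We compute the target exactly under reweighting of the observed distribution. The efficient influence function is read off from this formula, without a remainder analysis or derivatives of conditional probabilities.
\item We write the error in the main theorem as a single sample average. Its mean comes from the same product of geometric series that gives the influence function. No plug-in estimator, von Mises expansion or Hessian matrix appears.
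\item We obtain the efficiency bound by one substitution in the identity that characterizes the influence function, with no covariances to sum.
\end{itemize}

Beyond algebra, the proof of the main inequality uses Taylor's theorem in one variable and Markov's inequality. It relies on no result of DK or \citet{das}. We also record two short consequences, on double robustness and normal approximation. The sensitivity analysis of DK and their intervals for the population size are not treated here.

\paragraph{Paper outline} Section 2 fixes notation and reviews the existing proofs. Section 3 puts the model in product form and gives the reweighting formula. Section 4 states the efficiency results and the main theorem, and Section 5 concludes. The Appendix compares our statements with those of DK and contains the proofs.

\section{Problem Setup}

Each of $n$ units has covariates $X\in\mathbb{R}^d$ and a capture profile $Y\in\{0,1\}^K$ recording its membership in $K$ lists. The pairs $(X,Y)$ are iid with law $\PP$, and a unit is seen only when $Y\neq0$. Given their number, the units seen are iid with law $\QQ=\PP(\,\cdot\mid Y\neq0)$. Their expected number is $n\psi$, where $\psi=\PP(Y\neq0)$, so the target of estimation is $\psi^{-1}$. Write
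\[
p_y(x)=\PP(Y=y\mid X=x),\qquad \gamma(x)=1-p_0(x),\qquad q_y(x)=\QQ(Y=y\mid X=x).
\]
Thus $p_y=\gamma q_y$ for $y\neq0$.

Fix $1\le J\le K$, and let $S$ be the set of nonzero profiles of the form $(y_1,\dots,y_J,0,\dots,0)$. Put $|y|=\sum_jy_j$ and $s_y=(-1)^{|y|+1}$. By the binomial theorem,
\begin{equation}\label{eq:signs}
\sum_{y\in S}s_y=1-(1-1)^J=1 .
\end{equation}
We regard $p$ and $q$ as vectors indexed by $S$, and likewise identify a function $h(x,y)$ with the vector $(h(x,y))_{y\in S}$ when it appears as a vector argument. Products and quotients of vectors are coordinatewise, and we usually omit the argument $X$. The norm $\norm{\cdot}$ is that of $L_2(\QQ)$, and $\QQ_N$ is the average over $N$ iid draws from $\QQ$, with $N$ held fixed.

\subsection{Proof strategies in capture-recapture settings}

Without covariates, the target is a function of finitely many cell probabilities. Under no highest-order interaction, the missing cell equals the product of the odd cells divided by the product of the nonzero even cells \citep{fienberg,bishop}. \citet{aleshin} show that this assumption leaves the observed cell probabilities unrestricted, and \citet{you} differentiate the formula to obtain the influence function.

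With covariates, DK follow the plan of \citet{das}. They insert a candidate influence function into a von Mises expansion and rearrange the remainder until it matches a Taylor expansion in $2^J-1$ variables. They then apply Lemma 2 of \citet{kbw} to conclude that the candidate is a pathwise derivative. Its variance is found by summing multinomial covariances. Finally, they split the estimation error into the remainder and an empirical process term, and bound these as in \citet{das}. The extension to missing covariates by \citet{dkj} is also stated in terms of a von Mises remainder. We know of no earlier proof of the theorem simpler than that of DK.

Several of our ingredients have precedents. The product formula is the classical one above. Integrals of products of powers of two densities were studied by \citet{krishnamurthy}, and the disappearance of the plug-in term for integrands of degree one can be seen in the divergence estimators of \citet[Table 1]{kandasamy}. The picture of a one-step estimator as a tangent line along the segment from estimate to truth is explained by \citet{fisher}. We keep from DK the use of a Lagrange remainder, which is built into their statement, and from \citet{das} the closing bias--variance and Markov step. What we add is the use of multiplicativity, through \eqref{eq:reweight} and \eqref{eq:series} below, in place of the intervening calculations.

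\section{Conditional Log-Linear Model in Product Form}

The saturated log-linear model for the first $J$ lists, among units missed by the remaining lists, is
\begin{equation}\label{eq:loglinear}
\log\PP(Y=y\mid X,\,Y_{J+1}=\dots=Y_K=0)=\sum_{A\subseteq\{1,\dots,J\}}\alpha_A(X)\prod_{j\in A}y_j,
\qquad y\in S\cup\{0\},
\end{equation}
with arbitrary real-valued functions $\alpha_A$. Throughout we make the two assumptions of DK, each with $\PP$-probability one:
\begin{enumerate}
\item[(i)] \emph{No highest-order interaction:} \eqref{eq:loglinear} holds with $\alpha_{\{1,\dots,J\}}(X)=0$.
\item[(ii)] \emph{Positivity:} $q_y(X)>0$ for every $y\in S$.
\end{enumerate}
Finiteness of the logarithms in \eqref{eq:loglinear} gives $\gamma(X)>0$, so $q(X)$ is well defined. No uniform lower bound is assumed.

The proof uses three functions of a vector $u=(u_y)_{y\in S}$:
\[
F(u)=\prod_{y\in S}u_y^{s_y},\qquad
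L(u)=\sum_{y\in S}s_yu_y,\qquad
B(u)=\sum_{\{y,z\}}s_ys_zu_yu_z+\sum_{y\in S,\ |y|\text{ even}}u_y^2 .
\]
Here $F$ is defined for positive vectors, and $\{y,z\}$ runs over unordered pairs of distinct elements of $S$. For instance, $F(u)=u_{10}u_{01}/u_{11}$ when $J=2$.

\begin{lemma}\label{lem:product}
For positive vectors $u,v$ and scalars $c>0$,
\begin{equation}\label{eq:mult}
F(uv)=F(u)F(v),\qquad F(cu)=cF(u).
\end{equation}
As $t\to0$, uniformly over $u$ in any bounded subset of $\mathbb{R}^S$,
\begin{equation}\label{eq:series}
F(1+tu)=1+tL(u)+t^2B(u)+O(|t|^3).
\end{equation}
\end{lemma}

\subsection{Identification under reweighting}

Assumption (i) says exactly that $p_0=F(p)$. By \eqref{eq:mult}, this relation survives if we multiply each observed cell by a weight $w_y$ and the missing cell by $F(w)$. We can therefore identify the target at $\QQ$ and at its reweightings together.

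\begin{proposition}\label{prop:id}\textbf{(Identification and Reweighting)}
Under (i) and (ii),
\begin{equation}\label{eq:id}
\frac1{\gamma}=1+F(q),\qquad \frac1\psi=1+\E_\QQ[F(q)].
\end{equation}
Let $w(x,y)>0$ be bounded above and away from zero, with $\E_\QQ[w]=1$. Then $w\,d\QQ$ is the observed distribution of a population satisfying (i) and (ii), whose capture probability $\psi_w$ is given by
\begin{equation}\label{eq:reweight}
\frac1{\psi_w}=1+\E_\QQ[F(q)F(w)].
\end{equation}
\end{proposition}

Reweighting changes both the covariate distribution and the conditional probabilities. In \eqref{eq:reweight} the whole of this change is carried by the single factor $F(w)$.

\section{Efficient Nonparametric Estimation}

We first apply \eqref{eq:series} to small reweightings, which gives the efficiency bound. We then apply it along the segment from an estimate of $q$ to $q$ itself, which gives the main theorem.

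\subsection{Efficient influence function \& efficiency bound}

We use the standard submodels $(1+th)\,d\QQ$, where $h$ is bounded with mean zero and $|t|$ is small. They lie in the model by Proposition \ref{prop:id}, and their scores $h$ are dense among the mean-zero functions in $L_2(\QQ)$. The \emph{efficient influence function} (EIF) is thus the unique mean-zero $\phi\in L_2(\QQ)$ such that the target has derivative $\E_\QQ[\phi h]$ at $t=0$ along each submodel. The \emph{efficiency bound} is the supremum of the Cram\'er--Rao bounds of these submodels \citep[Section 25.3]{vdv}.

Define
\begin{equation}\label{eq:D}
D(X,Y)=F(q)\sum_{y\in S}s_y\frac{\mathbf{1}(Y=y)}{q_y},\qquad \phi=D+1-\frac1\psi .
\end{equation}
Averaging over $Y$ cancels the denominators, so every function $h(X,Y)$ satisfies
\begin{equation}\label{eq:riesz}
\E_\QQ[Dh\mid X]=F(q)L(h).
\end{equation}
Taking $h$ to be a score, and then $h=D$, yields the next two results.

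\begin{lemma}\label{lem:eif}
Under (i) and (ii), $\E_\QQ[\phi]=0$, and every bounded mean-zero $h$ satisfies
\[
\psi_{1+th}^{-1}=\psi^{-1}+t\,\E_\QQ[\phi h]+O(t^2).
\]
Hence $\phi$ is the EIF of $\psi^{-1}$ whenever its variance is finite.
\end{lemma}

\begin{theorem}\label{thm:bound}
Under (i) and (ii), the efficiency bound for $\psi^{-1}$, whether finite or infinite, is
\[
\Var_\QQ(\phi)=\Var_\QQ\Big(\frac1{\gamma}\Big)+\E_\QQ\bigg[\Big(\frac1\gamma-1\Big)^2\bigg\{\sum_{y\in S}\frac1{q_y}-1\bigg\}\bigg].
\]
\end{theorem}

\subsection{One-step estimator}

Let $\hq_y>0$, for $y\in S$, be arbitrary estimates of the functions $q_y$. As in DK, they are computed from a training sample independent of the $N$ observations in $\QQ_N$. Let $\hD$ be $D$ with $\hq$ in place of $q$. The one-step estimator of DK and the estimated EIF are
\begin{equation}\label{eq:onestep}
\widehat\psi_{os}^{-1}=1+\QQ_N(\hD),\qquad \widehat\phi=\hD+1-\widehat c,
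\end{equation}
where $\widehat c$ is an estimate of $\psi^{-1}$. DK take $\widehat c$ to be the plug-in estimate, but the choice will not matter. The symbols $\E_\QQ$, $\Var_\QQ$ and $\norm{\cdot}$ integrate over a new observation with all estimates held fixed. In the error bounds, $\Pr$ and $\E$ refer to both samples.

\begin{theorem}\label{thm:main}\textbf{(Main Theorem; DK, Theorem 2)}
Under (i) and (ii), for every $N\ge1$ and $\eta>0$,
\[
\Pr\Big(\big|(\widehat\psi_{os}^{-1}-\psi^{-1})-\QQ_N(\phi)\big|\le\eta\Big)
\ge1-\frac1{\eta^2}\,\E\Big[\hR^2+\frac1N\norm{\widehat\phi-\phi}^2\Big].
\]
The remainder is
\begin{equation}\label{eq:R}
\hR=\E_\QQ\Bigg[\Big(\frac1{\widetilde\gamma}-1\Big)\Bigg\{\sum_{\{y,z\}}(-1)^{|y|+|z|}\,\frac{q_y-\hq_y}{\tq_y}\,\frac{q_z-\hq_z}{\tq_z}
+\sum_{y\in S,\ |y|\text{ even}}\Big(\frac{q_y-\hq_y}{\tq_y}\Big)^2\Bigg\}\Bigg],
\end{equation}
for some $\tq(X)$ on the segment from $\hq(X)$ to $q(X)$, with $1/\widetilde\gamma=1+F(\tq)$.
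\end{theorem}

The proof identifies $\hR$ with $\E_\QQ[D-\hD]$, an expression with no intermediate point. For $J=2$ this expression factors, much as the remainder of \citet[Theorem 2]{das} splits into products of errors in their model.

\begin{corollary}\label{cor:two}
When $J=2$,
\[
\hR=\E_\QQ\bigg[q_{11}\Big(\frac{q_{10}}{q_{11}}-\frac{\hq_{10}}{\hq_{11}}\Big)\Big(\frac{q_{01}}{q_{11}}-\frac{\hq_{01}}{\hq_{11}}\Big)\bigg].
\]
In particular, $\hR=0$ if either of the odds $q_{10}/q_{11}$ and $q_{01}/q_{11}$ is estimated without error.
\end{corollary}

Since the estimator is an iid average given the training sample, it also admits a normal approximation.

\begin{corollary}\label{cor:normal}
Suppose that $\hD\in L_3(\QQ)$ and $\widetilde\sigma^2=\Var_\QQ(\hD)>0$ almost surely, and put $\rho=\E_\QQ|\hD-\E_\QQ\hD|^3$. Let $\widehat\sigma>0$ be any estimate of $\widetilde\sigma$, and let $a\ge0$ be any function of the training sample. For every real $t$,
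\begin{align*}
\bigg|\Pr\bigg(\frac{\widehat\psi_{os}^{-1}-\psi^{-1}}{\widehat\sigma/\sqrt N}\le t\bigg)-\Phi(t)\bigg|
&\le\frac C{\sqrt N}\,\E\Big[\frac\rho{\widetilde\sigma^3}\Big]
+\frac1{\sqrt{2\pi}}\,\E\bigg[\frac{\sqrt N|\hR|}{\widetilde\sigma}+|t|a\bigg]\\
&\quad+\Pr\Big(\Big|\frac{\widehat\sigma}{\widetilde\sigma}-1\Big|>a\Big),
\end{align*}
where $\Phi$ is the standard normal distribution function and $C<1/2$ is the Berry--Esseen constant.
\end{corollary}

\begin{remark}
If $\widehat\sigma$ is computed from the training sample, the choice $a=|\widehat\sigma/\widetilde\sigma-1|$ removes the last term and gives the bound in Theorem 3 of DK. If $\widehat\sigma$ uses the observations in $\QQ_N$, their argument evaluates the Berry--Esseen inequality at a random threshold, which needs further justification. In that case we prove only the bound with the last term included. Theorem \ref{thm:main} does not depend on this point.
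\end{remark}

\section{Conclusions}

The near-optimality theorem of DK follows from two properties of the product formula for the missing cell. Because the product has degree one, the unknown capture probability factors out, and the conditional mean of the one-step summand lies on a tangent line. Because it is multiplicative, every expansion we need reduces to one expansion at the vector of ones. The linear and quadratic coefficients of that expansion give the influence function and the remainder, for any number of lists and under pointwise positivity alone.

\begin{thebibliography}{99}

\bibitem[Aleshin-Guendel et~al.(2024)]{aleshin}
Aleshin-Guendel, S., Sadinle, M., and Wakefield, J. (2024). The central role of the identifying assumption in population size estimation. \emph{Biometrics}, 80(1). arXiv:2101.09304.

\bibitem[Bishop et~al.(2007)]{bishop}
Bishop, Y.~M., Fienberg, S.~E., and Holland, P.~W. (2007). \emph{Discrete Multivariate Analysis: Theory and Practice}. Springer.

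\bibitem[Das et~al.(2024)]{das}
Das, M., Kennedy, E.~H., and Jewell, N.~P. (2024). Doubly robust capture-recapture methods for estimating population size. \emph{Journal of the American Statistical Association}, 119. arXiv:2104.14091.

\bibitem[Dulce Rubio and Kennedy(2024)]{dk}
Dulce Rubio, M. and Kennedy, E.~H. (2024). Population size estimation with many lists and heterogeneity: A conditional log-linear model among the unobserved. arXiv:2407.03539.

\bibitem[Dulce Rubio et~al.(2026)]{dkj}
Dulce Rubio, M., Kennedy, E.~H., and Jewell, N.~P. (2026). Doubly robust machine learning for population size estimation with missing covariates: Application to Gaza conflict mortality. arXiv:2602.09911.

\bibitem[Fienberg(1972)]{fienberg}
Fienberg, S.~E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. \emph{Biometrika}, 59(3):591--603.

\bibitem[Fisher and Kennedy(2021)]{fisher}
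Fisher, A. and Kennedy, E.~H. (2021). Visually communicating and teaching intuition for influence functions. \emph{The American Statistician}, 75(2):162--172.

\bibitem[Hook and Regal(1995)]{hook}
Hook, E.~B. and Regal, R.~R. (1995). Capture-recapture methods in epidemiology: Methods and limitations. \emph{Epidemiologic Reviews}, 17(2):243--264.

\bibitem[Kandasamy et~al.(2014)]{kandasamy}
Kandasamy, K., Krishnamurthy, A., P\'oczos, B., Wasserman, L., and Robins, J.~M. (2014). Influence functions for machine learning: Nonparametric estimators for entropies, divergences and mutual informations. arXiv:1411.4342.

\bibitem[Kennedy et~al.(2023)]{kbw}
Kennedy, E.~H., Balakrishnan, S., and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \emph{Biometrika}, 110(4):875--896.

\bibitem[Krishnamurthy et~al.(2014)]{krishnamurthy}
Krishnamurthy, A., Kandasamy, K., P\'oczos, B., and Wasserman, L. (2014). Nonparametric estimation of R\'enyi divergence and friends. arXiv:1402.2966.

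\bibitem[Otis et~al.(1978)]{otis}
Otis, D.~L., Burnham, K.~P., White, G.~C., and Anderson, D.~R. (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs}, 62.

\bibitem[Shevtsova(2011)]{shevtsova}
Shevtsova, I. (2011). On the absolute constants in the Berry--Esseen type inequalities for identically distributed summands. arXiv:1111.6554.

\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[You et~al.(2021)]{you}
You, Y., van~der Laan, M., Collender, P., Cheng, Q., Hubbard, A., Jewell, N.~P., Hu, Z.~T., Mejia, R., and Remais, J. (2021). Estimation of population size based on capture recapture designs and evaluation of the estimation reliability. arXiv:2105.05373.

\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{A. Conventions in the original statements}

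Three conventions matter when comparing our statements with those of DK. First, their sum over ``$y_i\neq y_j\neq0$'' counts each pair once, as its use in their variance calculation shows. It is our sum over $\{y,z\}$ in \eqref{eq:R}. Second, the braces in Theorem \ref{thm:bound} are absent from their displayed statement but present in their proof.

Third, DK leave the regularity of submodels implicit, and we have used the usual bounded ones. Some restriction is necessary. Take $J=K=2$, $X$ uniform on $[0,1]$, and $(q_{10},q_{01},q_{11})=(\frac13,\frac13,\frac13)$. For small $t\neq0$, replace this vector by $(\frac{1-t^4}2,\frac{1-t^4}2,t^4)$ on $\{X\le|t|^3\}$. The squared Hellinger distance from $\QQ$ is $O(|t|^3)$, so this path is differentiable in quadratic mean with score zero. Yet by \eqref{eq:id} the target grows like $1/(4|t|)$ as $t\to0$.

\subsection*{B. Proofs}

\begin{proof}[Proof of Lemma \ref{lem:product}]
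The identities \eqref{eq:mult} follow from the definition of $F$ and \eqref{eq:signs}. In $F(1+tu)$, a profile with $|y|$ odd contributes the factor $1+tu_y$, and a profile with $|y|$ even contributes
\[
(1+tu_y)^{-1}=1-tu_y+t^2u_y^2+O(|t|^3).
\]
Multiplying these factors gives \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:id}]
Multiply \eqref{eq:loglinear} by $(-1)^{|y|}$ and sum over $y\in S\cup\{0\}$. A term that does not involve some $y_j$, $j\le J$, cancels when $y_j$ is flipped; this includes the normalizing constant on the left. What remains is $\log p_0-\log F(p)=(-1)^J\alpha_{\{1,\dots,J\}}$. So (i) is equivalent to $p_0=F(p)$, that is, to
\[
1-\gamma=F(\gamma q)=\gamma F(q).
\]
The law of $X$ under $\QQ$ has density $\gamma/\psi$ with respect to its law under $\PP$. Hence $\E_\QQ[1/\gamma]=1/\psi$, which proves \eqref{eq:id}. In particular, $F(q)$ is integrable.

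Now draw $X$ from its law under $\QQ$. Give each profile $y\neq0$ the mass $q_y(X)w(X,y)$, and give the profile $0$ the mass $F(qw)=F(q)F(w)$. On the nonzero profiles this measure is $w\,d\QQ$, of mass one, and its total mass is $M=1+\E_\QQ[F(q)F(w)]<\infty$. Dividing by $M$ gives a population with observed law $w\,d\QQ$ and capture probability $1/M$. It satisfies (ii). It also satisfies (i), because by \eqref{eq:mult} the relation $p_0=F(p)$ is unchanged when all cells are divided by a common factor.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eif}]
We have $\E_\QQ|D|=|S|\,\E_\QQ[F(q)]<\infty$. Taking $h=1$ in \eqref{eq:riesz} gives $\E_\QQ[D]=\E_\QQ[F(q)]=\psi^{-1}-1$, so $\phi=D-\E_\QQ[D]$. For bounded mean-zero $h$, equations \eqref{eq:reweight}, \eqref{eq:series} and \eqref{eq:riesz} give in turn
\[
\psi_{1+th}^{-1}-\psi^{-1}=\E_\QQ\big[F(q)\{F(1+th)-1\}\big]=t\,\E_\QQ[F(q)L(h)]+O(t^2)=t\,\E_\QQ[\phi h]+O(t^2).
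\]
The error term may be integrated because it is uniform in $X$ and $F(q)$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bound}]
By Lemma \ref{lem:eif}, the bound is the supremum of $(\E_\QQ[\phi h])^2/\norm{h}^2$ over nonzero bounded mean-zero $h$. By $L_2$ duality this equals $\Var_\QQ(\phi)=\Var_\QQ(D)$, finite or not. Taking $h=D$ in \eqref{eq:riesz} gives
\[
\Var_\QQ(D)=\E_\QQ\Big[F(q)^2\sum_{y\in S}\frac1{q_y}\Big]-\big(\E_\QQ[F(q)]\big)^2 .
\]
Add and subtract $\E_\QQ[F(q)^2]$, and use $F(q)=1/\gamma-1$. If $\E_\QQ[F(q)^2]=\infty$, both sides of the stated formula are infinite, since $\sum_{y\in S}1/q_y\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that $\E\norm{\widehat\phi-\phi}^2<\infty$, since otherwise the bound is vacuous. By \eqref{eq:D} and \eqref{eq:onestep},
\[
(\widehat\psi_{os}^{-1}-\psi^{-1})-\QQ_N(\phi)=\QQ_N(\hD-D).
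\]

Fix the training sample and $X$. For $t\in[0,1]$ put
\[
v_t=\hq+t(q-\hq),\qquad u_t=(q-\hq)/v_t,\qquad g(t)=F(v_t).
\]
The vectors $v_t$ are positive, so $g$ is smooth. By \eqref{eq:mult} we have $g(t+r)=g(t)F(1+ru_t)$ for small $r$, so \eqref{eq:series} gives $g'(t)=g(t)L(u_t)$ and $\frac12g''(t)=g(t)B(u_t)$. Averaging over $Y$ and using $L(1)=1$,
\[
\E_\QQ[D\mid X]=g(1),\qquad
\E_\QQ[\hD\mid X]=F(\hq)L(q/\hq)=g(0)L(1+u_0)=g(0)+g'(0).
\]
By Taylor's theorem there is a $\tau\in(0,1)$ such that, with $\tq=v_\tau$,
\[
\E_\QQ[D-\hD\mid X]=\tfrac12g''(\tau)=F(\tq)\,B\big((q-\hq)/\tq\big).
\]
The right side is the integrand in \eqref{eq:R}; it is measurable and integrable because the left side is. Thus $\hD-D$ has mean $-\hR$ under $\QQ$. Its variance is at most $\norm{\widehat\phi-\phi}^2$, because $\hD-D$ and $\widehat\phi-\phi$ differ by a constant as functions of $(x,y)$. Given the training sample, the $N$ summands are iid, so
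\[
\E\big[\{\QQ_N(\hD-D)\}^2\big]=\E\Big[\hR^2+\frac1N\Var_\QQ(\hD-D)\Big]\le\E\Big[\hR^2+\frac1N\norm{\widehat\phi-\phi}^2\Big].
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
By the preceding proof, the integrand in \eqref{eq:R} is
\[
F(q)-F(\hq)L(q/\hq)=\frac{q_{10}q_{01}}{q_{11}}-q_{10}\frac{\hq_{01}}{\hq_{11}}-q_{01}\frac{\hq_{10}}{\hq_{11}}+q_{11}\frac{\hq_{10}\hq_{01}}{\hq_{11}^{\,2}},
\]
which is the stated product multiplied out.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:normal}]
Condition on the training sample, and set $W=\sqrt N(\QQ_N\hD-\E_\QQ\hD)/\widetilde\sigma$ and $b=\sqrt N\hR/\widetilde\sigma$. The Berry--Esseen theorem for iid summands states that the distribution function of $W$ is uniformly within $C\rho/(\widetilde\sigma^3\sqrt N)$ of $\Phi$, with $C<1/2$ \citep{shevtsova}. The event in the statement is $\{W\le b+t\widehat\sigma/\widetilde\sigma\}$. When $|\widehat\sigma/\widetilde\sigma-1|\le a$, its threshold lies between the two fixed numbers $t+b\pm|t|a$. Apply the theorem at these two numbers, use that $\Phi$ has Lipschitz constant $1/\sqrt{2\pi}$, and add the probability that $|\widehat\sigma/\widetilde\sigma-1|>a$. Averaging over the training sample gives the claim.
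\end{proof}

\end{document}
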